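\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*),font=\normalfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The smoothness threshold of global linear convergence\\ for variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about general-purpose solvers for variational inequalities (VIs) is whether global linear convergence is possible without monotonicity or nondegeneracy. This paper determines the smoothness that it requires. On a polytope of dimension $d\geq2$, an algorithm that drives the gap to zero linearly for every mapping of Gevrey order $\gamma$ exists if and only if $\gamma\leq1+1/d$. More precisely, for $\gamma>1$ and constants depending on the mapping, the optimal rate after $t$ evaluations is $\exp(-ct^{1/\theta})$ with $\theta=\min\{(\gamma-1)d,\gamma(d-1)\}$. With constants uniform over a ball of mappings, $\theta$ is replaced by $\gamma(d-1)$. In particular, real-analytic VIs in dimension $d\geq3$ have worst-case complexity $\Theta(\log^{d-1}(1/\epsilon))$. The upper bounds are deterministic and use only values of the mapping. The lower bounds hold for randomized algorithms that may evaluate arbitrary continuous linear functionals of the mapping exactly.
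\end{abstract}

\tableofcontents

\section{Introduction}

Variational inequalities contain first-order optimality conditions, Nash equilibria, complementarity problems, and Brouwer fixed points as special cases \cite{fp}. Given a compact convex set $K\subset\R^d$ and a continuous mapping $F:K\to\R^d$, the problem ${\rm VI}(F,K)$ asks for a zero of the nonnegative function
$$\gap_F(x)=\max_{x'\in K}\langle F(x),x-x'\rangle,\qquad x\in K.$$
A solution always exists. An algorithm is \emph{globally linearly convergent} on a class of mappings if, for every $F$ in the class, there are $C,c>0$ such that its iterates satisfy $\gap_F(x_t)\leq C\exp(-ct)$. This paper asks which smoothness classes admit such an algorithm when nothing else is assumed.

Existing guarantees are of several kinds. Projection and proximal methods rely on monotonicity or a substitute for it \cite{fp}. Simplicial and homotopy methods \cite{scarf,kly} need no such structure, and smoothed analysis gives rates after a random perturbation of the problem \cite{attias}. Deflation \cite{owm,lvz} and endgames \cite{kkz} give fast local convergence at isolated singular zeros of analytic systems. Our starting point is the path-following framework of Sun \cite{sun}, which smooths $F$ into an analytic mapping and follows curves on a fiber bundle. Its stated guarantee is global linear convergence when the solution reached is nonsingular. At a singular solution, the guarantee stops at a prescribed precision, with constants that depend on this precision. This leaves open whether the restriction belongs to the method or to the problem, and whether the constants can be made uniform.

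On the side of lower bounds, Hirsch, Papadimitriou, and Vavasis \cite{hpv}, Chen and Deng \cite{cd}, and Chen and Teng \cite{ct} established that Lipschitz fixed-point problems in fixed dimension take $\Theta(\epsilon^{-(d-1)})$ evaluations. Bernasconi et al.\ \cite{bcch} treat smooth mappings in high dimension. These arguments use the locality of an evaluation. An analytic mapping cannot be modified locally, and an integral such as the smoothing in \cite{sun} sees the whole domain at once. Moreover, a worst-case bound may use a different mapping for each precision, so it does not exclude linear convergence. Lower bounds for general linear information, including asymptotic ones, are known for locating a root of a smooth univariate function \cite{sik,st}, where bisection already converges linearly. To our knowledge, neither the threshold for linear convergence nor the complexity of the analytic problem was known.

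We answer both questions on the Gevrey scale, which begins with the analytic mappings at $\gamma=1$ and grows with $\gamma$ inside $C^\infty$. Global linear convergence is possible exactly when $\gamma\leq1+1/d$. The threshold lies strictly beyond analyticity, in a range where solutions can be infinitely degenerate and no \L{}ojasiewicz inequality holds. Uniform constants are a stronger demand: for $d\geq3$ they are impossible even for analytic mappings.

The upper bounds come from two mechanisms. Let the required precision be $2^{-L}$. Bisection by the fixed-point index only needs $F$ on hyperplanes, which costs $L^{\gamma(d-1)}$ evaluations. Alternatively, deflation removes every degeneracy of finite order and leaves a flat function. A flat Gevrey function is smaller than $2^{-L}$ on a ball of radius about $L^{1-\gamma}$, and a grid finds this ball with $L^{(\gamma-1)d}$ evaluations.

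The main work is to prove that nothing beats the better of these two mechanisms. We start from a vector field with $T+1$ zeros of positive index and $T$ of negative index, and cancel all but one of them in pairs along randomly routed wires. Each wire enters the field additively, with its own random amplitude. We show that a small multiple of $T$ exact linear measurements cannot detect the removal of a random wire, because the other amplitudes absorb the change. After the removal, two positive zeros are almost equally likely to be the original one. Nesting this construction at infinitely many scales gives a single mapping on which the algorithm is slow infinitely often.

Several ingredients are borrowed. Bisection by degree is used in \cite{cd}, and interpolation on separating hyperplanes is used for stationary points in \cite{zss}. We interleave countably many routines as in Levin's universal search \cite{levin}. Paths are encoded as vector fields in \cite{hpv}. Deleting one edge to create indistinguishable ends is the idea of critical block sensitivity \cite{hn,gr}, and our routing is a Clos network \cite{clos}. Averaging the effect of linear measurements over coordinates is familiar from adaptive sensing with Gaussian noise \cite{acd}.

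Section 2 fixes the model and states the rates. Section 3 proves the upper bounds. Section 4 studies random wirings, Section 5 realizes them as vector fields, and Section 6 proves the lower bounds. Section 7 concludes.

Throughout, $d\geq2$ is fixed and $K$ is a convex body, that is, a compact convex set with nonempty interior. A simplex with $n$ vertices corresponds to $d=n-1$. The norm $\norm{\cdot}$ is Euclidean. Cubes are axis-parallel and closed unless stated otherwise, and $2B$ is the cube concentric with $B$ and of twice its side. Implicit constants may depend on $K$ and on the parameters of the smoothness class.

\section{Setting: Gevrey VI under linear measurements}

\subsection{Gevrey classes}

For $\gamma\geq1$, $\rho>0$, and a smooth scalar or vector function $f$ on $K$, put
\begin{equation}
\norm{f}_{\gamma,\rho}=\sum_{\alpha\in\mathbb{N}^d}\frac{\rho^{|\alpha|}}{(\alpha!)^\gamma}\sup_{x\in K}\norm{\partial^\alpha f(x)}.
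\end{equation}
The class $\mathcal{G}^\gamma$ consists of the mappings $F:K\to\R^d$ with $\norm{F}_{\gamma,\rho}<\infty$ for some $\rho>0$. Thus $\mathcal{G}^1$ is the class of real-analytic mappings. By the Leibniz rule, $\norm{fg}_{\gamma,\rho}\leq\norm{f}_{\gamma,\rho}\norm{g}_{\gamma,\rho}$ for scalar $f$. We use three standard estimates.

\begin{lemma}
\label{lem_gevrey}
The following statements hold.
\begin{enumerate}
\item If $\norm{\partial^\alpha f}\leq\Omega^{|\alpha|}$ on $K$ for all $\alpha$, then $\norm{f}_{\gamma,\rho}\leq\exp(\gamma d(\rho\Omega)^{1/\gamma})$.
\item If $x,x'\in K$ and $\norm{x-x'}_\infty\leq h$, then the Taylor polynomial of $f$ at $x$ of degree $N-1$ has error at most $\norm{f}_{\gamma,\rho}(hN^{\gamma-1}/\rho)^N$ at $x'$.
\item Let $\gamma>1$. For every cube $B$ of side $r\leq1$ there is a smooth $\chi_B:\R^d\to[0,1]$ that equals $1$ on $B$, vanishes outside $2B$, and satisfies $\norm{\chi_B}_{\gamma,1}\leq\exp(Cr^{-1/(\gamma-1)})$.
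\end{enumerate}
\end{lemma}
\begin{proof}
(i) In each coordinate, $\sum_N(\rho\Omega)^N/N!^\gamma\leq(\sum_N(\rho\Omega)^{N/\gamma}/N!)^\gamma$.

(ii) The remainder is at most $h^N\sum_{|\alpha|=N}\sup_K\norm{\partial^\alpha f}/\alpha!$, and $\alpha!\leq N^N$.

(iii) We use repeated averaging as in \cite[Section 1.3]{hormander}. Put $\delta_j=2^\gamma(J+j)^{-\gamma}$ for $j\geq1$, where the integer $J=O(r^{-1/(\gamma-1)})$ is large enough that $\sum_j\delta_j\leq r/4$. Convolve the indicator of $[-3r/4,3r/4]$ with the uniform densities on all the intervals $[-\delta_j,\delta_j]$. The $N$-th derivative of the result is bounded by $(\delta_1\cdots\delta_N)^{-1}$, so its one-dimensional norm is at most
$$\sum_N\left(2^{-N}\binom{J+N}{N}\right)^\gamma\leq2^{\gamma(J+1)}.$$
Take the product of $d$ translates of this function.
\end{proof}

\subsection{Algorithms}

At step $t$, an \emph{algorithm} chooses a continuous linear functional on $C^\infty(K,\R^d)$, receives its exact value at $F$, and outputs a point $x_t\in K$. We call this step a \emph{measurement}. All choices are Borel functions of the answers received so far and of a random seed. Only measurements are counted.

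A value of $F$ costs $d$ measurements and a Jacobian costs $d^2$. Derivatives of any order and integrals against any kernel are also allowed, so the model contains the method of \cite{sun} even when its smoothing is computed exactly. An \emph{evaluation algorithm} is a deterministic algorithm that uses only values of $F$ at points of $K$. One evaluation at $x$ determines $\gap_F(x)$.

\subsection{The optimal rates}

The first theorem concerns rates whose constants may depend on the mapping.

\begin{theorem}[Individual rate]
\label{thm_individual}
Let $K\subset\R^d$ be a polytope of dimension $d\geq2$, let $\gamma>1$, and put
\begin{equation}
\theta=\min\{(\gamma-1)d,\ \gamma(d-1)\}.
\end{equation}
\begin{enumerate}
\item There is an evaluation algorithm such that, for every $F\in\mathcal{G}^\gamma$, there are $C,c>0$ with $\gap_F(x_t)\leq C\exp(-ct^{1/\theta})$ for all $t$.
\item For every algorithm and every sequence $M_t\to\infty$, there is $F\in\mathcal{G}^\gamma$ such that ${\rm VI}(F,K)$ has a unique solution and, with probability at least $1/3$,
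$$\gap_F(x_t)\geq\exp(-M_tt^{1/\theta})\quad\text{for infinitely many }t.$$
\end{enumerate}
\end{theorem}

For $\gamma>1$ we have $\gamma(d-1)>1$, so $\theta\leq1$ if and only if $(\gamma-1)d\leq1$. Taking $M_t=\log t$ and using $\mathcal{G}^1\subset\mathcal{G}^\gamma$, we obtain the threshold.

\begin{corollary}[Threshold]
On a polytope of dimension $d\geq2$, a globally linearly convergent algorithm for $\mathcal{G}^\gamma$ exists if and only if $\gamma\leq1+1/d$. In particular, none exists for $C^\infty$ mappings.
\end{corollary}

The second theorem concerns rates with uniform constants.

\begin{theorem}[Uniform rate]
\label{thm_uniform}
Let $K\subset\R^d$ be a convex body with $d\geq2$, and let $\gamma\geq1$ and $\rho>0$. There are $C,c>0$ such that the following statements hold for all small $\epsilon>0$.
\begin{enumerate}
\item If $(d,\gamma)\neq(2,1)$, an evaluation algorithm attains $\gap_F(x_t)\leq\epsilon$ for every $F$ with $\norm{F}_{\gamma,\rho}\leq1$, where $t\leq C\log^{\gamma(d-1)}(1/\epsilon)$. If $(d,\gamma)=(2,1)$, the same holds with an extra factor $\log\log(1/\epsilon)$.
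\item If an algorithm attains $\gap_F(x_t)\leq\epsilon$ with probability at least $3/4$ for every $F$ with $\norm{F}_{\gamma,\rho}\leq1$, then $t\geq c\log^{\gamma(d-1)}(1/\epsilon)$.
\end{enumerate}
\end{theorem}

Thus, for analytic mappings and $d\geq3$, the best uniform rate is $\exp(-\Theta(t^{1/(d-1)}))$. Whenever these theorems exclude a linear rate, they do so by a power of $t$. The conclusions are therefore unchanged if one counts outer iterations that each contain $O(\log t)$ corrector steps, as in \cite{sun}.

\section{Two mechanisms attaining the rates}

We first prove Theorem~\ref{thm_uniform}(i). We then construct local searches around an arbitrary solution and combine the two mechanisms into one algorithm.

\subsection{Bisection by the fixed-point index}

The solutions of ${\rm VI}(F,K)$ are the fixed points of $x\mapsto\Pi_K(x-F(x))$, where $\Pi_K$ is the projection onto $K$. If $Q$ is a cube and $K\cap\partial Q$ contains no solution, let ${\rm ind}(F,Q)$ be the fixed-point index of this map on $K\cap{\rm int}\,Q$. We use its standard properties \cite{gd}. It equals $1$ if $K\subset{\rm int}\,Q$, it is additive, it is invariant under homotopies with no solution on $K\cap\partial Q$, and it vanishes if $Q$ contains no solution.

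Let $S(Q)$ be the intersection of $K$ with the boundaries of the $2^d$ half-size subcubes of $Q$. Fix an integer $L\geq2$ and put
$$h=\rho L^{1-\gamma}/2,\qquad\delta=(1+3dL^d)2^{-L}.$$
A \emph{model} of $F$ on a set $S$ is a continuous $\tilde{F}:K\to\R^d$ with $\norm{\tilde{F}-F}\leq\delta$ on $S$.

\begin{lemma}
\label{lem_model}
Let $\norm{F}_{\gamma,\rho}\leq1$, and let $Q$ have side $s$.
\begin{enumerate}
\item If $s>h$, then $O((sL/h)^{d-1})$ evaluations give a model on $S(Q)$.
\item If $s\leq2^{1-i}h$ with $1\leq i\leq L$, then $O((L/i)^{d-1})$ evaluations give a model on $S(Q)$, and $O((L/i)^d)$ evaluations give a model on $K\cap Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the polynomials of degree less than $N$, restricted to a compact set $S\subset K$, form a space of dimension $M$. Choose $M$ points of $S$ that maximize the absolute Vandermonde determinant. By Cramer's rule, the Lagrange functions are bounded by $1$ on $S$. Hence interpolation at these points has at most $1+M$ times the error of the best polynomial on $S$. We always have $M\leq N^d$. If $S\subset S(Q)$, then $M\leq3dN^{d-1}$, because $S(Q)$ lies in $3d$ hyperplanes.

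For (i), cover $S(Q)$ by the interiors of $O((s/h)^{d-1})$ cubes of side $h$. Interpolate on each piece with $N=L$, and join the interpolants by a partition of unity. For (ii), use one piece and $N=\lceil L/i\rceil$. In both cases Lemma~\ref{lem_gevrey}(ii) bounds the best error by $2^{-L}$.
\end{proof}

Let $D$ be the diameter of $K$. A model on $S$ satisfies $|\gap_{\tilde{F}}-\gap_F|\leq D\delta$ on $S$, which leads to Algorithm~\ref{algo}.

\begin{algorithm}
\caption{Bisection by the fixed-point index}
\label{algo}
\begin{algorithmic}[1]
\Require A mapping $F$ with $\norm{F}_{\gamma,\rho}\leq1$ and an integer $L\geq2$
\State Let $Q$ be a fixed cube containing $K$ in its interior
\While{the side of $Q$ exceeds $2^{-\lceil\sqrt{L}\rceil}h$}
\State Build a model $\tilde{F}$ on $S(Q)$
\State If $\gap_{\tilde{F}}(x)\leq D\delta$ for some $x\in S(Q)$, return such an $x$
\State Replace $Q$ by a half-size subcube $Q'$ with ${\rm ind}(\tilde{F},Q')\neq0$
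\EndWhile
\State Build a model $\tilde{F}$ on $K\cap Q$, and return a minimizer of $\gap_{\tilde{F}}$ on $K\cap Q$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm_uniform}(i)]
We claim that ${\rm ind}(F,Q)$ is always defined and nonzero. This holds initially. If line 4 does not return, no convex combination of $F$ and $\tilde{F}$ has a solution on $S(Q)$. Hence $F$ and $\tilde{F}$ have the same index on each subcube, and by additivity one of these indices is nonzero. In particular the last cube contains a solution. In either way of returning, the output has $\gap_{\tilde{F}}\leq D\delta$ and therefore $\gap_F\leq2D\delta$.

The costs of the cubes with side greater than $h$ form a geometric series. By Lemma~\ref{lem_model}, the total number of evaluations is
$$O\Big(L^{\gamma(d-1)}+\sum_{i\leq\lceil\sqrt{L}\rceil}(L/i)^{d-1}+L^{d/2}\Big).$$
The sum is $O(L^{d-1})$ for $d\geq3$ and $O(L\log L)$ for $d=2$. Finally, $2D\delta\leq\epsilon$ for some $L=O(\log(1/\epsilon))$.
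\end{proof}

\subsection{Deflation to a flat function}

Now let $K$ be a polytope, $\gamma>1$, and $F\in\mathcal{G}^\gamma$. In the rest of this section, constants may depend on $F$. Fix a solution $x^\star$. Let $K^\star$ be the face containing $x^\star$ in its relative interior, with affine coordinates given by some of its vertices. Let $V^\star$ be the set of vertices $v$ of $K$ with $\langle F(x^\star),x^\star-v\rangle=0$. For the other vertices this quantity is negative. Hence, for $x\in K^\star$ near $x^\star$,
\begin{equation}
\label{equ_merit}
\gap_F(x)^2\leq f(x):=\sum_{v\in V^\star}\langle F(x),x-v\rangle^2,\qquad f(x^\star)=0.
\end{equation}

A \emph{routine} is a finite program with bounded loops and exact real arithmetic, whose constants are rational numbers and coordinates of vertices of $K$, and which may evaluate $F$. There are countably many routines. A smooth function $g$ defined near a point $y^\star$ is \emph{accessible} if, for some $L_0$ and $C$, a routine computes $g(y)$ to within $2^{-L}$ from at most $(\log L)^C$ evaluations in $K$, for all $L\geq L_0$ and all $y$ in a fixed neighborhood of $y^\star$. A function is \emph{flat} at a point if it vanishes there together with all its derivatives.

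We use that germs of Gevrey order $\gamma$ are closed under products, derivatives, composition, and the implicit function theorem \cite{komatsu}.

\begin{proposition}
\label{prop_flat}
There are $j\in\{0,\dots,d\}$ and an accessible map $\phi$ of Gevrey order $\gamma$, from a neighborhood of a point $y^\star\in\R^j$ into $K^\star$, such that $\phi(y^\star)=x^\star$ and $f\circ\phi$ is flat at $y^\star$. If $j=d$, then $\phi$ is the affine coordinate map and needs no evaluations.
\end{proposition}
\begin{proof}
We first record three closure properties.

If $\phi$ is accessible in the coordinates of $K^\star$, then so is $f\circ\phi$. Indeed, an approximation of $\phi(y)$ to within $2^{-2L}$ lies in $K^\star$ for large $L$, and one evaluation there gives $f$.

If $g$ is accessible, then so is $\partial_ig$. Indeed, a difference quotient with step $2^{-2L}$, formed from values accurate to $2^{-4L}$, has error $O(2^{-2L})$.

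If $g$ is accessible, $g(y^\star)=0$, and $\partial_ig(y^\star)\neq0$, then the implicit function $y_i=\psi(y')$ defined by $g=0$ is accessible. To see this, run Newton's method in $y_i$ from a fixed rational number close to $y_i^\star$, using $g$ and $\partial_ig$ to within $2^{-2L}$. Uniformly for $y'$ in a small neighborhood, the errors obey $\varepsilon_{s+1}\leq C\varepsilon_s^2+C2^{-2L}$. So $O(\log L)$ steps suffice.

Start with the affine coordinate map $\phi$ of $K^\star$. If $f\circ\phi$ is not flat at $y^\star$, it vanishes there to a finite order $N\geq1$. Then some derivative $g=\partial^\alpha(f\circ\phi)$ with $|\alpha|=N-1$ satisfies $g(y^\star)=0$ and $\partial_ig(y^\star)\neq0$ for some $i$. Substitute the implicit function $y_i=\psi(y')$ into $\phi$. The new map is accessible, is of Gevrey order $\gamma$, passes through $x^\star$, and has one variable fewer. The process stops after at most $d$ steps, since for $j=0$ flatness only means $f(x^\star)=0$.
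\end{proof}

\subsection{The global convergence proof}

\begin{proof}[Proof of Theorem~\ref{thm_individual}(i)]
A \emph{search} is specified by a routine that returns points of a face, a rational cube $Q\subset\R^j$, a rational $\mu>0$, and an integer $L_0\geq2$. For $L=L_0,2L_0,4L_0,\dots$, it runs the routine with precision $2^{-L}$ at every point of a grid of mesh $\mu L^{1-\gamma}$ in $Q$, and evaluates $F$ at the returned points.

Consider the search that uses the routine for $\phi$ in Proposition~\ref{prop_flat}, a small cube $Q$ with $y^\star$ in its interior, a small $\mu$, and a large $L_0$. At level $L$, some grid point $y$ satisfies $\norm{y-y^\star}_\infty\leq\mu L^{1-\gamma}$. Lemma~\ref{lem_gevrey}(ii), applied on $Q$ with $N=L$, gives $f(\phi(y))\leq C2^{-L}$ by flatness. By \eqref{equ_merit}, the computed approximation of $\phi(y)$ has gap at most $C2^{-L/2}$. The level costs $O(L^{(\gamma-1)d})$ evaluations if $j=d$, and $O(L^{(\gamma-1)j}(\log L)^C)$ if $j<d$. In both cases, the levels up to $L$ together cost $O(L^{(\gamma-1)d})$.

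A \emph{bisection run} is specified by a positive integer $q$. It applies Algorithm~\ref{algo} to $F/q$ with $\rho=1/q$ for $L=2,4,8,\dots$, and evaluates $F$ at each output. For large $q$ we have $\norm{F/q}_{\gamma,1/q}\leq1$, and this run reaches gap $C2^{-L/2}$ within $O(L^{\gamma(d-1)})$ evaluations.

List all searches and bisection runs in one sequence, which does not depend on $F$. Give the $i$-th of them the evaluations whose numbers are odd multiples of $2^{i-1}$. If one of them attempts an undefined operation or an evaluation outside $K$, let it evaluate at a fixed vertex from then on. Always output the evaluated point of least gap. Each member of the list receives a fixed positive fraction of the evaluations, so the gap falls below $C2^{-L/2}$ within $O(L^\theta)$ evaluations.
\end{proof}

\section{Random wirings under linear measurements}

We turn to the lower bounds. This section proves that a combinatorial object is hard to find by linear measurements, whatever functions are used to represent it. The geometry is added in the next section.

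\subsection{Removing one amplitude}

Fix $\tau\in(0,1)$. An \emph{amplitude} is a random variable with density proportional to $(\tau^2-(s-1)^2)^4$ on $[1-\tau,1+\tau]$. For $a\in\R^T$, let $a^{(b)}$ be $a$ with its $b$-th coordinate replaced by $0$. Although $a^{(b)}$ lies outside the support of a vector of amplitudes, few measurements cannot tell the difference for most $b$.

\begin{lemma}[Removal lemma]
\label{lem_removal}
Let $a$ consist of $T$ independent amplitudes. Let $Y(x)$ be the list of answers of a deterministic Borel procedure that adaptively evaluates $t<T$ affine functions at $x\in\R^T$. Then, for every Borel set $E$,
$$\mathbb{P}(Y(a)\in E)\leq\frac{1}{T}\sum_{b=1}^T\mathbb{P}(Y(a^{(b)})\in E)+C_\tau(t/T)^{1/4}.$$
\end{lemma}
\begin{proof}
Subtract the constant terms, orthonormalize the measurements in order, and replace each redundant one by a new one. The old answers are functions of the new answers for every input. So we may assume that $Y(x)=y$ if and only if $A(y)x=y$, where $A(y)$ has $t$ orthonormal rows and its $i$-th row depends only on $y_1,\dots,y_{i-1}$. The matrix $P(y)=A(y)^\top A(y)$ is an orthogonal projection of rank $t$.

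Fix $b$ and write $x=(s,z)$, where $s=x_b$ and $z\in\R^{T-1}$. Let $\varrho$ be the joint density of the amplitudes other than $a_b$. Put
$$\mathcal{Y}=\{y\mid P_{bb}(y)\leq1/2\},\qquad Z_s(y)=\{z\mid A(y)(s,z)=y\}.$$
Deleting column $b$ from $A(y)$ leaves rows with Gram determinant $1-P_{bb}(y)$. Hence, for every $s\in\R$ and every Borel function $g\geq0$,
\begin{equation}
\label{equ_fubini}
\int_{\{z\mid Y(s,z)\in\mathcal{Y}\}}g(z)\,dz=\int_{\mathcal{Y}}(1-P_{bb}(y))^{-1/2}\int_{Z_s(y)}g(z)\,dz\,dy.
\end{equation}
This is Fubini's theorem applied to one measurement at a time. On the affine subspace determined by the earlier answers, the next measurement is a fixed affine function of $z$. It is nonconstant if these answers can be continued into $\mathcal{Y}$, and the product of the $t$ slopes is the square root of the Gram determinant. In particular, when $z$ has density $\varrho$, the law of $Y(s,z)$ has on $\mathcal{Y}$ the density
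$$f_s(y)=(1-P_{bb}(y))^{-1/2}\int_{Z_s(y)}\varrho(z)\,dz.$$

We next absorb a change of $s$ by a change of $z$. For $y\in\mathcal{Y}$, put $w_j=-P_{jb}/(1-P_{bb})$ for $j\neq b$. The vector $(1,w)$ is a multiple of $(I-P)e_b$, so it lies in the kernel of $A(y)$. Therefore
$$Z_0(y)=Z_s(y)-sw,\qquad Z_{2s}(y)=Z_s(y)+sw.$$
For $a=(s,z)\in(1-\tau,1+\tau)^T$, with $P$ evaluated at $y=Y(a)$, define
$$R_j=(1+\tau-a_j)^{-2}+(a_j-1+\tau)^{-2},\qquad D_b=\min\Big\{1,\ 2P_{bb}+32\sum_jR_jP_{jb}^2\Big\}.$$
Then $D_b=1$ if $y\notin\mathcal{Y}$. We claim that for $y\in\mathcal{Y}$,
\begin{equation}
\label{equ_shift}
\sqrt{\varrho(z-sw)\varrho(z+sw)}\geq(1-D_b)\varrho(z).
\end{equation}
We may assume $D_b<1$. Since $|sw_j|\leq4|P_{jb}|$, both shifted points then lie in the support of $\varrho$. The left side divided by $\varrho(z)$ is the product of $(1-s^2w_j^2/p^2)^2$ over all $j\neq b$ and both distances $p$ from $a_j$ to the ends of its interval. This product is at least $1-2s^2\sum_jR_jw_j^2$, which proves \eqref{equ_shift}.

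Let $\delta=\mathbb{E}[D_b\mid a_b=s]$. By \eqref{equ_fubini}, \eqref{equ_shift}, and the Cauchy--Schwarz inequality on $Z_s(y)$,
$$\mathbb{P}(Y(a)\in E\mid a_b=s)\leq\delta+\int_{E\cap\mathcal{Y}}\sqrt{f_0f_{2s}}\,dy.$$
Both $f_0$ and $f_{2s}$ have integral at most $1$ over $\mathcal{Y}$. So the case $E=\R^t$ gives $\int_{\mathcal{Y}}(\sqrt{f_0}-\sqrt{f_{2s}})^2\,dy\leq2\delta$. For general $E$, the last integral in the display is then at most $\int_{E\cap\mathcal{Y}}f_0\,dy+\sqrt{2\delta}$. Averaging over $s$,
\begin{equation}
\label{equ_oneb}
\mathbb{P}(Y(a)\in E)\leq\mathbb{P}(Y(a^{(b)})\in E)+3\sqrt{\mathbb{E}D_b}.
\end{equation}

Finally, $\sum_bP_{jb}^2=P_{jj}$ and $\sum_jP_{jj}^2\leq\sum_jP_{jj}=t$, so
$$\sum_bD_b\leq2t+32\sum_jR_jP_{jj}\leq2t+32\Big(t\sum_jR_j^2\Big)^{1/2}.$$
The density vanishes to fourth order at the ends of its interval, so $\mathbb{E}R_j^2$ is a finite constant. Hence $T^{-1}\sum_b\mathbb{E}D_b\leq C_\tau\sqrt{t/T}$. Averaging \eqref{equ_oneb} over $b$ proves the lemma.
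\end{proof}

\subsection{Wirings and the idle source}

Let $\ell\geq2$ be an integer, and put
\begin{equation}
k=d-1,\quad n=\ell^d,\quad m=11n,\quad T=n^k-1,\quad U=\{11\ell\alpha+\beta\mid0\leq\alpha<\ell^k,\ 0\leq\beta<\ell\},
\end{equation}
where $\alpha$ and $\beta$ are integers. The set $U$ consists of $n$ elements of $\{0,\dots,m-1\}$. Its particular form matters only in Section 5.

The \emph{sources} are the $T+1$ elements $u\in U^k$, and the \emph{sinks} are the $T$ elements $v\in U^k\setminus\{0\}$. A \emph{wire} from $u$ to $v$ is a triple $\omega=(u,w,v)$ with $w\in\{0,\dots,m-1\}^k$. Its \emph{links} $z^0,\dots,z^{2k}$ are
$$z^i=(w_1,\dots,w_i,u_{i+1},\dots,u_k),\qquad z^{2k-i}=(w_1,\dots,w_i,v_{i+1},\dots,v_k),\qquad0\leq i\leq k.$$
Two wires are \emph{compatible} if their $i$-th links differ for every $i$. In particular, they have different sources and different sinks. A \emph{wiring} $W$ is a set of $T$ pairwise compatible wires. It uses every sink and all sources but one, the \emph{idle source} $u_W$.

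\begin{lemma}
\label{lem_clos}
Suppose that a set of pairwise compatible wires uses neither the source $u$ nor the sink $v$. Then at least $4/5$ of the $m^k$ wires from $u$ to $v$ are compatible with all of them. In particular, wirings exist.
\end{lemma}
\begin{proof}
Choose $w$ uniformly, and let $1\leq i\leq k$. At most $n^i$ of the given wires have a source ending in $(u_{i+1},\dots,u_k)$. So the link $z^i$ is taken with probability at most $n^i/m^i=11^{-i}$. The same holds for $z^{2k-i}$, and $2\sum_{i\geq1}11^{-i}=1/5$.
\end{proof}

\begin{proposition}
\label{prop_hard}
There is $\eta>0$, depending only on $\tau$, with the following property. Fix arbitrary smooth mappings $\Psi_0$ and $\Psi_\omega$, one for each wire $\omega$. Let $W$ be a uniformly random wiring, let the $a_\omega$ be independent amplitudes, and put
$$F=\Psi_0+\sum_{\omega\in W}a_\omega\Psi_\omega.$$
Then any guess of $u_W$ based on at most $\eta T$ measurements of $F$ is correct with probability at most $2/3$.
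\end{proposition}
\begin{proof}
Let $F^{(v)}$ be $F$ without the term of the wire that ends at $v$. Fix $W$ and the seed. Each measurement is then an affine function of the $T$ amplitudes, and we apply Lemma~\ref{lem_removal} to the event that the guess is $u_W$. Choose $\eta<1$ with $C_\tau\eta^{1/4}\leq1/9$. Averaging over $W$ and the seed gives
$$\mathbb{P}(\text{the guess on }F\text{ is }u_W)\leq\frac{1}{T}\sum_v\mathbb{P}(\text{the guess on }F^{(v)}\text{ is }u_W)+\frac19.$$
Now fix $v$, and condition on the seed, the other $T-1$ wires, and their amplitudes. This determines the guess on $F^{(v)}$ and leaves two sources unused. The missing wire is uniform among the compatible wires from these two sources to $v$. By Lemma~\ref{lem_clos}, each source has between $4m^k/5$ and $m^k$ of them. So each of the two is idle with probability at most $5/9$, and $5/9+1/9=2/3$.
\end{proof}

\section{Vector fields carrying a wiring}

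To use Proposition~\ref{prop_hard}, we need a field that is a sum of one term for each wire and that is small only near the idle source. We first construct it as a Lipschitz field on a lattice and then smooth it.

\subsection{Fields from lattice flows}

Write $e=e_d$, and call this direction vertical. For $x\neq0$, put $y=x/\norm{x}_\infty$ and $b=\max\{0,2y_d-1\}$, and let $G^\circ(x)$ be the unit vector along $(1-b)y+be$. Since $\langle(1-b)y+be,y\rangle\geq1/2$, the field $G^\circ$ is well defined, is Lipschitz on $\{\norm{x}_\infty\geq1/2\}$, and has degree one around the origin. It equals $e$ on the cone $\{x_d=\norm{x}_\infty\}$.

A \emph{cell} is a unit cube centered at a point of $\mathbb{Z}^d$. A \emph{flow} $\xi$ assigns a value in $\{0,\pm1\}$ to each edge from $p$ to $p+e_i$. We require that only finitely many values are nonzero, and that they occur on the edge from $0$ to $e$ or on edges joining two cells contained in the cone. A flow is \emph{straight} at $p\neq0$ if, for each $i$, the two edges at $p$ parallel to $e_i$ carry the same value $\sigma_i$. The \emph{charge} of $p$ is its inflow minus its outflow, plus one if $p=0$.

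\begin{lemma}
\label{lem_cells}
There are constants $\kappa\in(0,1/4]$ and $C_0\geq1$, depending only on $d$, and fields $G_\xi:\R^d\to\R^d$ for all flows $\xi$, with the following properties.
\begin{enumerate}
\item $G_\xi$ is bounded by $C_0$ and is $C_0$-Lipschitz. On the cell of $p$, it depends only on the values of $\xi$ on the edges at $p$. If these vanish and $p\neq0$, it equals $G^\circ$.
\item The degree of $G_\xi$ on the boundary of a cell is the charge of its center. If the charge is zero, then $\norm{G_\xi}\geq4\kappa$ on the cell.
\item There are fixed functions $\zeta_{i,\sigma}$, with $\zeta_{i,0}=0$, such that $G_\xi(p+x)=e+\sum_i\zeta_{i,\sigma_i}(x)$ on every cell in the cone at whose center $p$ the flow is straight.
\end{enumerate}
\end{lemma}
\begin{proof}
On the face between the cells of $p$ and $p+e_i$, represent the value $\sigma=\pm1$ by a fixed Lipschitz map $g_{i,\sigma}$ into the unit sphere. We take it to equal $e$ outside a small ball in the interior of the face. We choose its degree so that it contributes $\sigma$ to the boundary of the cell of $p+e_i$, and hence $-\sigma$ to that of $p$. On faces with value $0$ keep $G^\circ$, and write $g_{i,0}=e$. The boundary degree of each cell is now its charge.

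It remains to fill the cell of the origin and the cells that meet the flow. Up to translation, they have finitely many boundary patterns, and we fix one Lipschitz extension for each. By Hopf's theorem, the extension can be taken to be nonvanishing when the degree is zero. This gives (i) and (ii), provided that the straight patterns have nonvanishing extensions of the form (iii).

For $d\geq3$, place the $d$ small balls so that the cylinders over them, in the directions $e_1,\dots,e_d$, are pairwise disjoint. Let $\zeta_{i,\sigma}$ be $g_{i,\sigma}-e$, extended constantly along $e_i$. At each point at most one term of the sum is nonzero, so the field has norm one.

For $d=2$ the cylinders must cross. Identify $\R^2$ with $\mathbb{C}$, and let $X$ be the set of $(\zeta_{1,1},\zeta_{1,-1},\zeta_{2,1},\zeta_{2,-1})\in\mathbb{C}^4$ such that
$$e+\zeta_{1,\sigma}+\zeta_{2,\sigma'}\neq0\quad\text{for all }\sigma,\sigma'\in\{0,\pm1\}.$$
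On the two sides of the square orthogonal to $e_i$, prescribe $\zeta_{i,\sigma}=g_{i,\sigma}-e$ and set the other two coordinates to zero. This defines a loop in $X$. It is a commutator, because opposite sides carry the same closed loop.

The space $X$ is the complement in $\mathbb{CP}^4$ of the nine hyperplanes $\zeta_0+\zeta_{1,\sigma}+\zeta_{2,\sigma'}=0$, where $\zeta_0$ is the homogenizing coordinate. These nine linear forms are indexed by the edges of $K_{3,3}$, and a linear dependence among them requires a cycle. Hence any three are independent. By Zariski's theorems on generic plane sections and on lines in general position, the complement of a projective hyperplane arrangement with this property has an abelian fundamental group \cite[Chapter 4]{dimca}. The loop therefore extends over the square. Since $X$ is open, the extension can be taken to be Lipschitz, and its coordinates are the required functions.
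\end{proof}

\subsection{The layout of the wires}

Write lattice points as pairs in $\mathbb{Z}^k\times\mathbb{Z}$, and call the last coordinate the height. Each source has a unique form $u=11\ell\alpha+\beta$ with $\alpha\in\{0,\dots,\ell^k-1\}^k$ and $\beta\in\{0,\dots,\ell-1\}^k$. Put
$$h(u)=3m+10\ell\sum_{i=1}^k\beta_i\ell^{i-1},\qquad q_u=(2u+10\ell e_1,h(u)),\qquad h_i=4m+i(m+1).$$
Let $B_u$ be the cube with center $q_u$ and side $2\ell$.

A wire $\omega=(u,w,v)$ is drawn as a directed lattice path $\xi_\omega$. It begins with the \emph{lead} of $u$, which runs horizontally from $q_u$ to $(2u,h(u))$ and then up to $(2u,h_0)$. It continues through the stages $i=0,\dots,2k-1$. Let $j$ be the coordinate that is replaced in passing from $z^i$ to $z^{i+1}$; it depends only on $i$. In stage $i$, the path runs along four segments,
$$(2z^i,h_i)\to(2z^i,h_i+1+z^i_j)\to(2z^{i+1}+e_j,h_i+1+z^i_j)\to(2z^{i+1}+e_j,h_{i+1})\to(2z^{i+1},h_{i+1}).$$
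It ends at $(2v,h_{2k})$.

The \emph{base flow} $\xi_0$ is a sum of $T+1$ paths. For each sink $v$, one path runs from $(2v,h_{2k})$ straight down to $(2v,h(v))$ and then horizontally to $q_v$. The last path runs from the origin straight up to $(0,h(0))$ and then horizontally to $q_0$. Thus $\xi_0$ has charge $+1$ at each $q_u$, charge $-1$ at each $(2v,h_{2k})$, and no other charge. All cells on these paths and wires, except that of the origin, lie in the cone. They and the cubes $2B_u$ lie in the interior of $[-5dm,5dm]^d$. Put
$$\xi_W=\xi_0+\sum_{\omega\in W}\xi_\omega,\qquad\Delta_\omega=G_{\xi_0+\xi_\omega}-G_{\xi_0}.$$

\begin{lemma}
\label{lem_layout}
For every wiring $W$, the following statements hold.
\begin{enumerate}
\item $G_{\xi_W}=G_{\xi_0}+\sum_{\omega\in W}\Delta_\omega$, and at most two terms of the sum are nonzero on any cell.
\item $\norm{G_{\xi_W}}\geq4\kappa$ outside $B_{u_W}$.
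\item The cubes $2B_u$ are pairwise disjoint. On $2B_u$, the field $G_{\xi_W}$ equals $e$ if $u\neq u_W$, and equals $G_{\xi_0}$ if $u=u_W$. Moreover, $\norm{G_{\xi_0}}\geq4\kappa$ on $2B_u\setminus{\rm int}\,B_u$, and $G_{\xi_0}$ has degree one on $\partial B_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We determine where two compatible wires can meet. At height $h_i$, each point of a wire determines its link $z^i$, so they do not meet there. Strictly between $h_i$ and $h_{i+1}$, a wire uses two vertical lines and one line parallel to $e_j$. Each of these lines determines $z^i$ or $z^{i+1}$, and the two kinds of vertical line differ in parity. So compatible wires use different lines. Below $h_0$, different leads have different vertical lines. Their horizontal segments are disjoint, because they have different heights if $\alpha$ agrees and disjoint horizontal projections otherwise.

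Consequently, two wires of $W$ share no edge. At a common point, one passes vertically and the other horizontally, and neither turns nor ends. The corners and ends of the paths of $\xi_0$ are the origin, points at height $h_{2k}$, and corners or starting points of leads. So $\xi_0$ is straight at every common point. Where a wire shares an edge with $\xi_0$, their directions are opposite. Hence $\xi_W$ and $\xi_0+\xi_\omega$ are indeed flows. The identity now follows from Lemma~\ref{lem_cells}(i) on cells visited by at most one wire, and from Lemma~\ref{lem_cells}(iii) on cells visited by two.

(ii) Each wire cancels the charges at its two ends. The only remaining charge is at $q_{u_W}$.

(iii) The points $q_u$ are at least $10\ell$ apart in the maximum norm, and the cubes $2B_u$ lie below height $h_0$. Modulo $22\ell$, their first coordinates lie in $[8\ell,14\ell]$, while those of the vertical segments below $h_0$ lie in $[0,2\ell]$. The horizontal segment of any other lead is at least $10\ell$ away from $q_u$. So the only segment that visits a cell meeting $2B_u$ is the horizontal segment of the lead of $u$. A wire from $u$ cancels $\xi_0$ on this segment, and $q_u$ is the only charge of $\xi_0$ in $2B_u$. The claims follow from Lemma~\ref{lem_cells}.
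\end{proof}

\subsection{Band-limited smoothing}

From now on $\tau=\kappa/(4C_0)$, which also fixes $\eta$ in Proposition~\ref{prop_hard}. A \emph{framed cube} $(B,\nu)$ is a cube $B$ together with a Lipschitz unit field $\nu$ on $\R^d\setminus{\rm int}\,B$ of degree one on $\partial B$. The next proposition places the construction inside any framed cube and produces new framed cubes, so that it can be iterated.

\begin{proposition}
\label{prop_family}
For every framed cube $(B,\nu)$ there is a constant $C$ such that the following holds for all $\ell\geq2$. There are smooth mappings $\Phi_0,\Phi_\omega$ and framed cubes $(B_u,\nu_u)$ of side at least $T^{-1/d}/C$, with the cubes $2B_u$ disjoint and contained in $B$. For every wiring $W$ and all $a_\omega\in[1-\tau,1+\tau]$, the mapping $H=\Phi_0+\sum_{\omega\in W}a_\omega\Phi_\omega$ satisfies:
\begin{enumerate}
\item $\norm{\partial^\alpha H}\leq C(CT^{1/(d-1)})^{|\alpha|}$ on $\R^d$ for all $\alpha$;
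\item $\norm{H}\geq\kappa$ outside $B_{u_W}$, and $\langle H,\nu\rangle\geq\kappa$ outside $B$;
\item $\langle H,\nu_u\rangle\geq\kappa$ on $2B_u\setminus B_u$ for $u=u_W$, and $\langle H,e\rangle\geq\kappa$ on $2B_u$ for $u\neq u_W$.
\end{enumerate}
\end{proposition}
\begin{proof}
Rescale and translate the domain so that $[-5dm,5dm]^d$ becomes $\frac12B$, and keep the names of all objects. The cubes $B_u$ then have side proportional to $\ell/m$, hence to $(T+1)^{-1/d}$. Let $\nu_u=G_{\xi_0}/\norm{G_{\xi_0}}$ on $2B_u\setminus{\rm int}\,B_u$, and extend it by composing with the projection onto $2B_u$. By Lemma~\ref{lem_layout}(iii), $(B_u,\nu_u)$ is a framed cube.

On the boundary of $\frac12B$, all the fields $G_\xi$ equal one unit field of degree one, which does not depend on $\ell$. By Hopf's theorem, a fixed Lipschitz unit field on $B\setminus\frac12B$ joins it to $\nu$. Redefine every $G_\xi$ outside $\frac12B$ by this field and by $\nu$. This does not change $\Delta_\omega$. Put
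$$G=G_{\xi_0}+\sum_{\omega\in W}a_\omega\Delta_\omega.$$
By Lemma~\ref{lem_layout}(i), $\norm{G-G_{\xi_W}}\leq4C_0\tau=\kappa$ everywhere, and $G$ has Lipschitz constant $O(m)=O(T^{1/(d-1)})$.

Let $\psi$ be a real Schwartz function with integral one and Fourier transform supported in $[-1,1]^d$, and let $\psi_\Omega(x)=\Omega^d\psi(\Omega x)$. Define $\Phi_0=G_{\xi_0}*\psi_\Omega$ and $\Phi_\omega=\Delta_\omega*\psi_\Omega$, so that $H=G*\psi_\Omega$. If $\Omega$ is a large enough multiple of $T^{1/(d-1)}$, then $\norm{H-G}\leq\kappa$. Bernstein's inequality for band-limited functions gives (i). Statements (ii) and (iii) follow from $\norm{H-G_{\xi_W}}\leq2\kappa$ and Lemma~\ref{lem_layout}.
\end{proof}

\section{Lower bounds on the rates}

\subsection{The uniform rate}

One copy of the construction suffices when the mapping may depend on the precision.

\begin{proof}[Proof of Theorem~\ref{thm_uniform}(ii)]
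Fix a cube $B$ with center $q$ and side $2r\leq1$ such that $3B\subset K$, and let $\nu(x)=(x-q)/\norm{x-q}$. Let $H$ be given by Proposition~\ref{prop_family}, with a uniformly random wiring and independent amplitudes. By Lemma~\ref{lem_gevrey}(i), there is $C_1$ such that
$$F=\lambda H,\qquad\lambda=\exp\left(-C_1T^{1/(\gamma(d-1))}\right),$$
always satisfies $\norm{F}_{\gamma,\rho}\leq1$.

For $x\in B$, the ball of radius $r$ around $x$ lies in $K$, so $\gap_F(x)\geq r\norm{F(x)}$. For $x\in K\setminus B$, we have $\gap_F(x)\geq\langle F(x),x-q\rangle\geq r\kappa\lambda$. Hence $\gap_F\geq r\kappa\lambda$ outside $B_{u_W}$.

Take the largest $\ell$ for which $r\kappa\lambda>\epsilon$. Consecutive values of $\ell$ give comparable values of $T$, so $T\geq c\log^{\gamma(d-1)}(1/\epsilon)$. A point of gap at most $\epsilon$ lies in $B_{u_W}$ and thus identifies $u_W$. By Proposition~\ref{prop_hard}, success with probability $3/4$ requires $t>\eta T$.
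\end{proof}

The same proof with $\lambda=cT^{-N/(d-1)}$ gives the lower bound $c\epsilon^{-(d-1)/N}$ on the unit ball of $C^N$. For $N=1$, this extends the order of the randomized bound of \cite{ct} from evaluations to arbitrary linear measurements.

\subsection{The individual rate}

To obtain one mapping that is hard at infinitely many precisions, we make the field vanish on the cube of the idle source and place a much weaker copy of the construction there. An exact measurement could locate this copy, however weak it is. We therefore place copies in the cubes of all sources. The later stages then carry no information about the earlier wirings.

\begin{proof}[Proof of Theorem~\ref{thm_individual}(ii)]
\textbf{Construction.}
Let $(B^0,\nu^0)$ be the framed cube of the previous proof, with center $q$ and side $2r$. Put
$$F_0(x)=(1-\chi_{B^0}(x))(x-q),\qquad\lambda_0=r,\qquad\mathcal{B}_0=\{(B^0,\nu^0)\},\qquad t_0=0.$$
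Suppose that we have defined $F_{j-1}$, nonrandom numbers $\lambda_{j-1}$ and $t_{j-1}$, and a finite nonrandom family $\mathcal{B}_{j-1}$ of framed cubes with disjoint doubles. Let $\ell_j$ be chosen below, and let $T_j$ be the corresponding value of $T$. Draw a uniform wiring $W_j$ and its amplitudes, independently of all other stages. Apply Proposition~\ref{prop_family} to every $B\in\mathcal{B}_{j-1}$ with this same wiring and these same amplitudes. This gives mappings $H_B$ and framed cubes $B_u$, and we let $\mathcal{B}_j$ be the family of all these cubes. Writing $u(\omega)$ for the source of $\omega$, define
\begin{equation}
\label{equ_stage}
S_j=\sum_{B\in\mathcal{B}_{j-1}}\chi_B\Big[\Big(1-\sum_u\chi_{B_u}\Big)H_B+\sum_{\omega\in W_j}a_\omega\chi_{B_{u(\omega)}}e\Big].
\end{equation}

By Lemma~\ref{lem_gevrey} and Proposition~\ref{prop_family},
$$\log\norm{H_B}_{\gamma,1}\leq CT_j^{1/(\gamma(d-1))},\qquad\log\norm{\chi_{B_u}}_{\gamma,1}\leq CT_j^{1/((\gamma-1)d)}.$$
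These two bounds are the source of the two terms in $\theta$. By submultiplicativity, $\norm{S_j}_{\gamma,1}\leq\exp(C_jT_j^{1/\theta})$, where $C_j>0$ depends on $\mathcal{B}_{j-1}$ but not on $\ell_j$. Put
$$\lambda_j=\frac{\kappa}{4}\lambda_{j-1}\exp(-C_jT_j^{1/\theta}),\qquad F_j=F_{j-1}+\lambda_jS_j,\qquad t_j=\lfloor\eta T_j\rfloor.$$
Since $M_t\to\infty$, we can choose $\ell_j$ so large that $t_j>t_{j-1}$ and
\begin{equation}
\label{equ_choice}
r\kappa\lambda_j/2\geq\exp(-M_{t_j}t_j^{1/\theta}).
\end{equation}
We have $\norm{F_j-F_{j-1}}_{\gamma,1}\leq\kappa\lambda_{j-1}/4$ and $\lambda_j\leq\lambda_{j-1}/4$. So, for every outcome, $F_j$ converges to some $F\in\mathcal{G}^\gamma$, and $\norm{F-F_j}\leq\kappa\lambda_j/2$ on $K$.

\textbf{Location of the small gaps.}
Define $(B^j,\nu^j)\in\mathcal{B}_j$ recursively as the framed cube inside $B^{j-1}$ that belongs to the idle source of $W_j$. We prove by induction that
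\begin{enumerate}[label=(\alph*)]
\item $F_j=0$ on $B^j$;
\item $\langle F_j,\nu^j\rangle\geq\kappa\lambda_j(1-\chi_{B^j})$ on $2B^j\setminus B^j$;
\item $\norm{F_j}\geq\kappa\lambda_j$ on $2B^0\setminus2B^j$.
\end{enumerate}
These statements are clear for $j=0$. For the inductive step, write $B=B^{j-1}$. On $B$, the mapping $F_j$ is $\lambda_j$ times the bracket in \eqref{equ_stage}. On $2B^j$ the bracket equals $(1-\chi_{B^j})H_B$, which gives (a) and (b) by Proposition~\ref{prop_family}(iii). On $2B_u$ with $u$ not idle, the bracket is a convex combination of $H_B$ and $a_\omega e$, so its inner product with $e$ is at least $\kappa$. On the rest of $B$ it equals $H_B$, whose norm is at least $\kappa$. On $2B\setminus B$, we have $F_j=F_{j-1}+\lambda_j\chi_BH_B$, so
$$\langle F_j,\nu^{j-1}\rangle\geq\kappa\lambda_{j-1}(1-\chi_B)+\kappa\lambda_j\chi_B\geq\kappa\lambda_j.$$
On $2B^0\setminus2B$, we have $\norm{F_j}\geq3\kappa\lambda_{j-1}/4\geq\kappa\lambda_j$. This proves (c).

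On $2B^0$ we have $\gap_F\geq r\norm{F}$. Outside $2B^0$ we have $F(x)=x-q$, so $\gap_F\geq r^2$. Together with (c), this yields
\begin{equation}
\label{equ_gap}
\gap_F(x)\geq r\kappa\lambda_j/2\quad\text{for all }x\in K\setminus2B^j.
\end{equation}
The cubes $2B^j$ shrink to a point, which is therefore the unique solution.

\textbf{Failure at infinitely many steps.}
Condition on the wirings and amplitudes of all stages other than $j$. Every $S_i$ with $i\neq j$ is then fixed, so by \eqref{equ_stage} the mapping $F$ has the form required in Proposition~\ref{prop_hard} for the wiring $W_j$. The cube $B^{j-1}$ is also fixed, and a point of $2B^j$ identifies the idle source of $W_j$. Hence $\mathbb{P}(x_{t_j}\notin2B^j)\geq1/3$ for every $j$.

By Fatou's lemma, with probability at least $1/3$ we have $x_{t_j}\notin2B^j$ for infinitely many $j$. By Fubini's theorem, the same holds, with respect to the seed alone, for some fixed outcome $F$. Inequalities \eqref{equ_choice} and \eqref{equ_gap} complete the proof.
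\end{proof}

\section{Conclusion}

We have determined the optimal convergence exponents for VIs with Gevrey mappings, without monotonicity or any assumption on the solutions. With constants depending on the mapping, global linear convergence on a $d$-dimensional polytope is possible exactly up to Gevrey order $1+1/d$. The restriction to a prescribed precision at singular solutions in \cite{sun} is therefore avoidable for analytic mappings and somewhat beyond, but no method can remove it for all smooth mappings. With uniform constants, the number of measurements grows as $\log^{\gamma(d-1)}(1/\epsilon)$. Randomization, higher derivatives, and smoothing improve neither exponent.

These results count measurements in exact arithmetic and in fixed dimension. The algorithms establish what is attainable, and their constants are too large for practical use. One case is not determined up to a constant factor: for analytic mappings in the plane, the uniform bounds differ by a factor $\log\log(1/\epsilon)$. It also remains open whether a path-following method can attain linear convergence in the whole range $\gamma\leq1+1/d$.

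\end{document}
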